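\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\pa}{par}
\allowdisplaybreaks

\begin{document}

\title{The Minimal Order of Distributed Nash Equilibrium Seeking in Multi-Coalition Games under Switching Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed Nash equilibrium (NE) seeking algorithms for consistency-constrained multi-coalition games have become steadily smaller, but it is not known how many variables an agent has to store. This paper answers the question for switching unbalanced topologies and for time-invariant update laws that are differentiable at a rest point. Let there be $N$ coalitions, and let $\beta_v$ be the number of teammates that share a biconnected block with agent $v$ in the graph of links available to its coalition. Suppose that the algorithm needs no initialization, or that senders do not know who hears them. Then the least number of real variables with which $v$ can handle all uniformly jointly connected switching is exactly $N+\beta_v-1$, in every coalition with at least two members. Without either requirement, $N+1$ variables per agent suffice, and this cannot be improved. The matching algorithms converge linearly and track time-varying equilibria. In particular, initialization-free optimization by $n$ agents takes two variables per agent on a path and $n-1$ on a ring. When all links are available, a lower bound linear in the coalition size persists even if every graph is strongly connected.
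\end{abstract}

\section{Introduction}
Multi-coalition games describe networks in which agents cooperate inside groups while the groups compete \cite{ye,zeng,meng}. In the consistency-constrained version, the members of a coalition must settle on one decision that minimizes the sum of their costs against the decisions of the other coalitions. A single coalition gives distributed optimization, and coalitions of size one give an ordinary networked game. Zhou, Lv, Wen, L\"u and Zheng \cite{zhou} showed that the NE can be found at a linear rate on a fixed unbalanced digraph. With $n$ agents, the smaller of their two algorithms stores $n+2$ real variables at each agent. This number is the \emph{order} of the agent. They left open the design of reduced-order algorithms for time-varying objectives and switching topologies.

On a fixed graph, the order can be lowered by estimating the $N$ coalition decisions in place of the $n$ agent states \cite{wang}. These designs rest on gradient tracking \cite{diging,pushpull}, which keeps a sum of local variables invariant. The invariant has to be initialized and protected \cite{lei}, and each sender has to know how many agents hear it. Much work has gone into removing these two requirements. Initialization-free estimators and optimizers of order two exist for fixed or convergent graphs \cite{kia,ridgley}. Packet losses can be absorbed with one variable per link if every link keeps returning \cite{hadji}. Row-stochastic methods need no knowledge of the listeners, but carry $n$ extra weights per agent, on fixed \cite{xi} and on time-varying graphs \cite{liang}. On the negative side, a linear first-order method cannot have order one \cite{canon}, and anonymous broadcasting agents cannot average \cite{ht}. We know of no published lower bound on the order that grows with the network size for agents that have identities.

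This paper determines what the two requirements are worth under switching. The difficulty is that only the estimates of the NE have to converge. The other variables may keep moving with the graph or grow without bound, as they do in \cite{ridgley}, so it is not enough to examine equilibria. We work instead with the subspace of linearized states from which no switching can produce an error. We show that such states can be cut apart at an agent that stores too little, and that the network never detects the cut. Linearization was used for a lower bound on convergence time in \cite{ot}. The cutting idea comes from memory bounds for silent self-stabilization and proof labeling \cite{dgs,kkp}.

There are three contributions. (i) For initialization-free algorithms, and for algorithms whose senders do not know their listeners, we find the minimal order of each agent on every graph of available two-way links. It is $N+\beta_v-1$, where $\beta_v$ counts the teammates that share a block with $v$. (ii) For algorithms that may use both initialization and out-degrees, the minimal order is $N+1$. The algorithms attaining (i) and (ii) track time-varying equilibria, which settles the design question of \cite{zhou}. (iii) Linear growth of the order persists when every graph is strongly connected and, for initialization-free methods, when push-sum normalization is allowed. The lower bounds do not cover laws driven by clocks or counters; see Section \ref{sec.disc}.

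Section \ref{sec.prob} states the problem and Section \ref{sec.alg} gives the algorithms. Section \ref{sec.ana} proves the main results, using lemmas from the appendix. Section \ref{sec.disc} discusses their scope, Section \ref{sec.ex} gives examples, and Section \ref{sec.con} concludes.

\textbf{Notation}. $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is a vector of ones. For a vector $w$ indexed by agents and a set $X$ of agents, $w|_X$ agrees with $w$ on $X$ and is zero elsewhere. For scalars $c_v$, we write $c[X]=\sum_{v\in X}c_v$.

\section{Problem Formulation}\label{sec.prob}
The set $\cV$ of $n$ agents is partitioned into coalitions $\cV_1,\dots,\cV_N$ of sizes $n_1,\dots,n_N$. Members of the same coalition are \emph{teammates}. The available links form a known undirected graph $\cH$. Both $\cH$ and the subgraphs $\cH_i$ induced by the coalitions are connected. If nothing is known about the topology, $\cH$ is complete.

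At time $k$ the active links form a digraph $G(k)$. A link $(u,v)$, meaning that $v$ hears $u$, can be active only if $\{u,v\}$ is an edge of $\cH$. The two directions switch independently. The in-neighbor set of $v$ is $\cN_v(k)$.

\begin{assumption}\label{a1}
The sequence is \emph{$B$-connected}: the union of any $B$ consecutive graphs is strongly connected, and so is its restriction to each $\cV_i$.
\end{assumption}

An available link may therefore stay inactive forever. A \emph{block} of $\cH_i$ is a maximal 2-connected subgraph or a bridge. A simple path between two vertices of a block uses only edges of that block. For $v\in\cV_i$, let
\[
\beta_v=\#\{u\ne v:\ u,v\text{ lie in a common block of }\cH_i\}.
\]
Thus $\beta_v$ is the degree of $v$ if $\cH_i$ is a tree, and $\beta_v=n_i-1$ if $\cH_i$ is 2-connected.

Agent $v$ has a decision $x_v\in\R$ and a private cost $f_v(x)$, where $x\in\R^n$. Coalition $i$ minimizes $\sum_{v\in\cV_i}f_v$ subject to $x_v=y_i$ for all $v\in\cV_i$. For $v\in\cV_i$, put
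\[
q_v(y)=\frac{\partial}{\partial y_i}f_v(y_1\mathbf 1,\dots,y_N\mathbf 1),\qquad Q_i=\sum_{v\in\cV_i}q_v .
\]
The next two assumptions follow from those of \cite{zhou}.

\begin{assumption}\label{a2}
Each $q_v$ is $C^1$ and $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a3}
For some $l>0$, the map $Q=(Q_1,\dots,Q_N)$ satisfies $(y-y')^{\rm T}(Q(y)-Q(y'))\ge l\|y-y'\|^2$ for all $y,y'$.
\end{assumption}

The NE is then the unique zero $y^*$ of $Q$. For time-varying costs we write $f_{v,k}$, $q_{v,k}$, $Q^{(k)}$ and $y^*(k)$, keep $L$ and $l$ fixed, and set
\[
\delta(k)=\max_v\sup_y|q_{v,k+1}(y)-q_{v,k}(y)| .
\]

\begin{definition}\label{d1}
A \emph{stationary algorithm} gives agent $v\in\cV_i$ a state $z_v\in\R^{s_v}$ and an estimate $\xi_v\in\R^N$ of the NE, with
\begin{align*}
z_v(k+1)&=F_v^{G(k)}\big((z_u(k),f_{u,k})_{u\in\{v\}\cup\cN_v(k)}\big),\\
\xi_v(k)&=h_v(z_v(k),f_{v,k}),\qquad x_v=\xi_v^i .
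\end{align*}
An agent that neither sends nor receives in $G$ uses $F_v^G=F_v^\emptyset$. The number $s_v$ is the \emph{order} of $v$.

The algorithm is \emph{receiver-based} if $F_v^G$ depends on $G$ only through $\cN_v$. It is \emph{degree-based} if $F_v^G$ depends on $G$ only through $\cN_v$ and the out-degrees, total and intra-coalition, of the agents in $\{v\}\cup\cN_v$.
\end{definition}

Messages are unrestricted, and may even contain the sender's cost function. The maps may be nonlinear, differ between agents, and depend on $\cH$, $B$, $L$ and $l$. Receiver-based laws model row-stochastic weights and unacknowledged packet losses.

The lower bounds use correctness near one game only. Fix any nominal game $f^0$ that satisfies Assumptions \ref{a2} and \ref{a3}, and consider the constant costs
\[
f_v^c(x)=f_v^0(x)+c_vx_v,\qquad c\in\R^n .
\]
Let $J$ be the Jacobian of the nominal $Q$ at its zero. It is invertible by Assumption \ref{a3}. By the implicit function theorem, the NE $y^*_c$ has derivative $Y$ at $c=0$, where
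\begin{equation}\label{eq.Y}
Yc=-J^{-1}\big(c[\cV_1],\dots,c[\cV_N]\big)^{\rm T}.
\end{equation}

\begin{definition}\label{d2}
A stationary algorithm is \emph{exact} at $f^0$ if the following hold.

(a) For the costs $f^0$, some state $z^\circ$ is fixed under every graph that can occur. With the costs $f^c$, the maps $F_v^G$ and $h_v$ are differentiable in $(z,c)$ at $(z^\circ,0)$.

(b) There are initialization maps $I_v(c_v)$, differentiable at $0$ and with $I_v(0)=z_v^\circ$, with the following property. For each $B$-connected sequence there are $r>0$ and $\epsilon_k\to0$ such that
\begin{equation}\label{eq.exact}
\|\xi_v(k)-y_c^*\|\le\epsilon_k\big(\|c\|+\|z(0)-z^\circ\|\big)\quad\forall v,k,
\end{equation}
whenever $\|c\|+\|z(0)-z^\circ\|\le r$ and $z_v(0)=I_v(c_v)$ for all $v$.

It is \emph{initialization-free} if (b) holds without the condition $z_v(0)=I_v(c_v)$.
\end{definition}

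\begin{remark}
For a linear algorithm and a quadratic game without linear terms, (a) holds with $z^\circ=0$, and (b) says only that the estimates converge. The laws of \cite{zhou}, with uniform weights on the current neighbors, are linear and degree-based. Time-varying objectives lead to (b) with $I_v\equiv z_v^\circ$, because the costs may jump while the algorithm is at rest. The states need not converge or stay bounded.
\end{remark}

The problem is to find the smallest possible orders $s_v$.

\section{Distributed NE seeking algorithms of minimal order}\label{sec.alg}
Choose any agent $r_i$ in each coalition as its \emph{anchor}. Anchors need not be linked to each other. For variables $a_u$, $u\in K$, let $\avg_v^K(a)$ be their mean over $(\{v\}\cup\cN_v(k))\cap K$. In both algorithms every agent stores $\xi_v\in\R^N$. For $j=1,\dots,N$,
\begin{equation}\label{eq.xi}
\xi_v^j(k+1)=\begin{cases}
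\xi_v^j(k)-\alpha\phi_v(k),&v=r_j,\\
\avg_v^{\cV}(\xi^j(k)),&v\ne r_j .
\end{cases}
\end{equation}
The second line is a leader-following estimator, as in \cite{zhou}. The algorithms differ in how $r_j$ obtains its estimate $\phi_{r_j}$ of $Q_j$.

\textbf{Algorithm 1} (receiver-based, arbitrary initial state). Each block of $\cH_i$ has a unique vertex nearest to $r_i$, called its top. Each $u\in\cV_i\setminus\{r_i\}$ lies in exactly one block $b(u)$ of which it is not the top. Let $\pa(u)$ be the top of $b(u)$. The map $\pa$ defines a tree on $\cV_i$ with root $r_i$. Every $v\in b(u)\setminus\{u\}$ stores a scalar $\eta_v^u$, and
\begin{align}
\phi_u(k)&=q_{u,k}(\xi_u(k))+\sum_{t:\,\pa(t)=u}\eta_u^t(k),\label{eq.phi1}\\
\eta_v^u(k+1)&=\avg_v^{b(u)}(\eta^u(k)).\label{eq.eta}
\end{align}
Equation (\ref{eq.phi1}) also applies to anchors. In (\ref{eq.eta}), $\eta_u^u$ stands for $\phi_u$, which is computed and not stored. Gradients thus travel separately inside a block and are added at its top.

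An agent $v$ stores one scalar for each teammate in its blocks, except $\pa(v)$. Its order is $N+\beta_v-1$, or $N+\beta_v$ if it is an anchor.

\textbf{Algorithm 2} (degree-based, order $N+1$). Each agent stores one further scalar $p_v$, with $\sum_{v\in\cV_i}p_v(0)=0$ for each $i$. Let
\begin{equation}\label{eq.phi2}
\phi_v(k)=q_{v,k}(\xi_v(k))+p_v(k).
\end{equation}
Suppose $v\in\cV_i$ is heard by $d_v(k)$ teammates. It sends each of them $\theta_v=\phi_v/(1+d_v)$, except that an anchor sends $\theta_v=0$. Then
\begin{equation}\label{eq.p}
p_v(k+1)=p_v(k)-d_v(k)\theta_v(k)+\sum_{u\in\cN_v(k)\cap\cV_i}\theta_u(k).
\end{equation}

\begin{remark}
Algorithm 2 uses push--pull tracking with leader--follower weights, a choice allowed in \cite{pushpull}. In \cite{zhou}, the effective step size of a coalition contains a product of two Perron vectors, which would change with the graph. The anchors keep that step size equal to $\alpha$.
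\end{remark}

\section{Order and Convergence Analysis}\label{sec.ana}
\subsection{Interpretation through steady states}
The following picture motivates the proofs and is not used in them. Suppose that each game has a state that is at rest under every graph. Take two games that give agent $v$ the same cost and the same rest state. Let the links in use form a tree, and let $X$ be a branch of the tree at $v$. Give the agents in $X$ their costs and states from the first game, and all other agents those from the second.

The two ends of any tree link then see one of the two rest states, so nothing moves when links are activated one at a time. An initialization-free algorithm must therefore already be correct for the spliced game. This means that the state of $v$ determines the total gradient of its teammates in $X$. The tree is not known in advance, so this has to hold for all possible branches at once.

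\subsection{The linearized error system}
Consider an exact algorithm. Let $W_v=\R^{s_v+1}$ have coordinates $w_v=(z_v-z_v^\circ,c_v)$, and put
\[
W=\bigoplus_vW_v,\qquad m=\dim W=\sum_v(s_v+1).
\]
Write $W_X=\bigoplus_{v\in X}W_v$, and let $c(w)$ be the $c$-part of $w$. Let $M_G$ be the Jacobian of $(z,c)\mapsto(F^G,c)$ at $(z^\circ,0)$, and let $O_v$ be that of $h_v$. Then $c(M_Gw)=c(w)$. Define
\[
Ew=\big(O_vw_v-Yc(w)\big)_{v\in\cV},\qquad \iota_v=(I_v'(0),1)\in W_v .
\]
Apply the chain rule to the error at time $k$ and let the perturbation in (\ref{eq.exact}) tend to zero. This gives, along every $B$-connected sequence,
\begin{equation}\label{eq.lin}
EM_{G(k-1)}\cdots M_{G(0)}w\to0
\end{equation}
for each $w=\iota_v$. If the algorithm is initialization-free, (\ref{eq.lin}) holds for all $w\in W$.

Call a spanning tree of $\cH$ \emph{compatible} if it contains a spanning tree of every $\cH_i$. Any choice of spanning trees of the $\cH_i$ extends to a compatible tree. We use one of two sets $\cA$ of graphs.

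\emph{Setting I.} Here $B\ge m+2n$, and $\cA$ consists of the empty graph and the graphs with one link. A \emph{sweep} is a word in $\cA$ that lists both directions of each edge of a compatible tree once.

\emph{Setting II.} Here $B=1$, and $\cA$ consists of all graphs that can occur. A sweep is any one of them.

A \emph{test sequence} has the form $\tau\sigma_1\tau\sigma_2\cdots$, where $\tau$ is a sweep and the $\sigma_j$ are words of length at most $m$, possibly empty. In both settings, a word of length at most $m$ followed by a test sequence is $B$-connected. In Setting I, this is because each link of $\tau$ appears in every $m+2n$ consecutive steps.

Let $M_\sigma$ be the product of the matrices along a word $\sigma$. Let $\cR=W$ if the algorithm is initialization-free. Otherwise let $\cR$ be the span of all $M_\sigma\iota_v$. Define
\begin{align*}
\cS&=\{w\in\cR:\ EM_\sigma w=0\text{ for every word }\sigma\},\\
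\cU&=\{w\in\cS:\ c(w)=0\}.
\end{align*}
All three subspaces are invariant under $M_G$ for $G\in\cA$. The empty word gives
\begin{equation}\label{eq.out}
O_vw_v=Yc(w),\qquad w\in\cS .
\end{equation}
Lemma \ref{l.onto} shows that $c(\cS)=\R^n$.

In Setting I, put $A=M_\emptyset$ and $D_G=M_G-A$. The matrix $A$ is block diagonal. If $G$ is the link $(u,v)$, Definition \ref{d1} shows that $D_G$ reads and writes only the components $u$ and $v$, and that its block row $u$ reads only $w_u$. Moreover,
\begin{equation}\label{eq.DS}
D_G\cS\subseteq\cU ,
\end{equation}
since $M_G$ and $A$ both preserve $\cS$ and $c$.

\subsection{Main results}
\begin{theorem}\label{t.lower}
Let a stationary algorithm be exact at some game, with $B\ge m+2n$. If it is initialization-free or receiver-based, then
\[
s_v\ge N+\beta_v-1\qquad\text{for every agent }v .
\]
\end{theorem}
\begin{proof}
Use Setting I. In a receiver-based algorithm, the sender of a single link uses $F_u^\emptyset$, so each $D_G$ writes to one agent only. In both cases, Lemma \ref{l.restrict} therefore gives $w|_X\in\cR$ for all $w\in\cR$ and all $X$.

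Fix $v\in\cV_i$. Take $w\in\cS$ with $w_v=0$, and let $c=c(w)$. Then $c_v=0$. By (\ref{eq.out}) and (\ref{eq.Y}), also $c[\cV_j]=0$ for all $j$.

Let $T_i$ be any spanning tree of $\cH_i$ and $X_i$ a component of $T_i-v$. Extend $T_i$ to a compatible tree $T$, and let $X$ be the component of $T-v$ that contains $X_i$. Paths of $T$ between members of $\cV_i$ lie in $T_i$, so $X\cap\cV_i=X_i$. Lemma \ref{l.cut} gives $Y(c|_X)=0$, and hence $c[X_i]=0$.

By Lemma \ref{l.block}, it follows that $c[K]=0$ for each part $K$ of a fixed partition of $\cV_i\setminus\{v\}$ into $\beta_v$ sets. Consider the $N+\beta_v$ functionals
\[
c_v,\qquad c[K]\ \text{ for these parts }K,\qquad c[\cV_j]\ \text{ for }j\ne i .
\]
They have disjoint supports, so by Lemma \ref{l.onto} they are linearly independent on $\cS$. All of them vanish on the kernel of the projection $\cS\to W_v$. That projection thus has rank at least $N+\beta_v$, and $s_v+1\ge N+\beta_v$.
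\end{proof}

\begin{remark}
The term $N$ does not depend on asking agents to output the whole NE. Suppose that (\ref{eq.exact}) is required only of each agent's own decision. Assume that $v\in\cV_i$ has a neighbor in every other coalition and that row $i$ of $J^{-1}$ has no zero entry. Keep only the decision coordinates in $E$. Lemma \ref{l.cut} then gives $(Y(c|_X))_i=0$. Choose trees in which every other coalition is attached directly to $v$. Each component $X$ now lies in one coalition, so $c[X]=0$, and the same bound on $s_v$ follows.
\end{remark}

For a fixed game, both algorithms of Section \ref{sec.alg} have a rest state in which $\xi_v=y^*$. In Algorithm 1, $\eta_v^u$ is the sum of $q_t(y^*)$ over $u$ and its descendants $t$ under $\pa$. In Algorithm 2, $p_v=-q_v(y^*)$. Let $e_0$ be the distance from $z(0)$ to the rest state of the game at time $0$.

\begin{theorem}\label{t.upper}
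Let Assumptions \ref{a1}--\ref{a3} hold. There are $\bar\alpha,C>0$, depending only on $n,B,L,l$, such that for $0<\alpha\le\bar\alpha$ and $\rho=1-\alpha l/4$, both algorithms satisfy
\[
\|\xi_v(k)-y^*(k)\|\le C\Big(\rho^ke_0+\sum_{t<k}\rho^{k-1-t}\delta(t)\Big).
\]
Both are exact at every game, and Algorithm 1 is initialization-free.
\end{theorem}
\begin{proof}
Let $y=(\xi_{r_j}^j)_j$ and $\phi=(\phi_{r_j})_j$, so that $y(k+1)=y(k)-\alpha\phi(k)$. Let $a(k)=\|y(k)-y^*(k)\|$, and take $g$, $C_1$, $\lambda$ from Lemma \ref{l.track}.

The map $Q^{(k)}$ is $\bar L$-Lipschitz with $\bar L=nL$. For $\alpha\le l/\bar L^2$ we have $1-2\alpha l+\alpha^2\bar L^2\le(1-\alpha l/2)^2$, so $y\mapsto y-\alpha Q^{(k)}(y)$ contracts by the factor $1-\alpha l/2$. Strong monotonicity also gives $\|y^*(k+1)-y^*(k)\|\le n\delta(k)/l$. Hence
\begin{align*}
a(k+1)&\le(1-\alpha l/2)a(k)+\alpha C_1g(k)+n\delta(k)/l,\\
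g(k+1)&\le\alpha\bar La(k)+(\lambda+\alpha C_1)g(k)+\delta(k).
\end{align*}
Put $\gamma=l/(4\bar L)$, $V=a+\gamma g$ and
\[
\bar\alpha=\min\Big\{\frac{l}{\bar L^2},\ \frac{1-\lambda}{C_1(1+1/\gamma)+l/4}\Big\}.
\]
Then $V(k+1)\le\rho V(k)+(n/l+\gamma)\delta(k)$ and $V(0)\le(1+\gamma)e_0$. The estimate follows from $\|\xi_v-y^*\|\le a+C_1g$.

The update laws are $C^1$, and the rest state for $f^c$ is Lipschitz in $c$. Definition \ref{d2} therefore holds with $z^\circ$ the nominal rest state and $I_v\equiv z_v^\circ$. For Algorithm 1 it holds with any initial state.
\end{proof}

\begin{corollary}\label{c.main}
Consider designs that supply an exact stationary algorithm for every $B$, with orders that do not depend on $B$. Let $v\in\cV_i$ with $n_i\ge2$. Among initialization-free designs, the least order of $v$ is $N+\beta_v-1$. The same holds among receiver-based designs. One design with both properties attains this value at all agents simultaneously, except for one extra variable per coalition.
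\end{corollary}
\begin{proof}
Apply Theorem \ref{t.lower} with $B$ large, and use Algorithm 1 with $r_i\ne v$.
\end{proof}

A single value of $B$ already forces the largest order. If $B\ge n(N+n)$, every exact algorithm of either kind has an agent of order at least $N+\max_v\beta_v-1$. Otherwise $m+2n\le B$, and Theorem \ref{t.lower} gives a contradiction.

Next we show that the order of Algorithm 2 is optimal.

\begin{theorem}\label{t.small}
Let a stationary algorithm be exact at some game, with $B\ge m+2n$, and let $n_i\ge3$. Then every agent of $\cV_i$ has order at least $N$, and every edge of $\cH_i$ has an end of order at least $N+1$.
\end{theorem}
\begin{proof}
Take an edge $\{u,v\}$ of $\cH_i$ and a compatible tree $T$ containing it. The algorithm remains exact if $\cH$ is replaced by $T$. Make this replacement and use Setting I. Let $t$ be a third member of $\cV_i$. Name the ends so that $t$ lies on the side of $v$, and let $X$ be the component of $T-v$ containing $u$.

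For $a\in\cV_i$, define $\Psi_a:W_a\to\R^{N+1}$ by $\Psi_aw_a=(O_aw_a,c_a)$. For $w\in\cS$ this equals $(Yc(w),c_a)$, which takes every value by Lemma \ref{l.onto}. Thus $s_a\ge N$.

Suppose that $s_u=s_v=N$. Then $\Psi_u$ and $\Psi_v$ are bijective. Consequently $\cS$ projects onto each of $W_u$ and $W_v$, and every vector in $\cU$ vanishes at $u$ and $v$. For either link $G$ between $u$ and $v$, (\ref{eq.DS}) gives $D_G\cS=0$. The sender's row of $D_G$ reads only the sender's component, which is arbitrary on $\cS$. That row is therefore zero.

Every $D_G$ now has its range in $W_X$ or in $W_{\cV\setminus X}$, so Lemma \ref{l.restrict} applies to $X$. Choose $w\in\cS$ with $c_u=1$, $c_t=-1$ and all other entries of $c$ zero. Then $\Psi_vw_v=0$, so $w_v=0$. Lemma \ref{l.cut} gives $Y(c|_X)=0$. This contradicts $c[X\cap\cV_i]=1$.
\end{proof}

The proofs so far use long periods without connectivity. Such periods are not the cause of the linear growth.

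\begin{theorem}\label{t.B1}
Let $\cH$ be complete, $B=1$, and $n_j\ge6$ for all $j$. Let a stationary algorithm be exact at some game. Suppose that it is receiver-based, or that it is degree-based and initialization-free. Then any two agents $v\ne v'$ in $\cV_i$ satisfy
\[
s_v+s_{v'}\ge N+n_i-3 .
\]
\end{theorem}
\begin{proof}
Use Setting II. In both cases the algorithm is degree-based, and Lemma \ref{l.restrict} applies to every $X$.

Fix a third teammate $t$. Join $t$ and the agents outside $\cV_i$ by all possible links. For a permutation $\pi$ of $\cV_i$ without fixed points, obtain $G_\pi$ by adding the links $(a,\pi(a))$. If $\pi$ is a single cycle, then $G_\pi\in\cA$.

The out-degrees do not depend on $\pi$. So, for cyclic $\pi$, the block row of a member of $\cV_i$ in $M_{G_\pi}$ depends only on its predecessor, and the other rows are constant. Assemble a matrix $M_\pi$ from these rows for every $\pi$, cyclic or not. It is an affine function of the permutation matrix. By Lemma \ref{l.perm}, each $M_\pi$ is an affine combination of those with $\pi$ cyclic. Each $M_\pi$ therefore preserves $\cS$ and $c$.

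Choose $X=\{a,b\}\subseteq\cV_i\setminus\{v,v',t\}$, and let $Z=\cV_i\setminus\{v,v',a,b\}$. Then $t\in Z$ and $|Z|\ge2$. Fix a cyclic order of $Z$. Let $M_0,M_1,M_2$ correspond to the permutations with cycles
\[
(v\,v')(a\,b)(Z),\qquad(v\,a\,b\,v')(Z),\qquad(v\,a\,b\,v'\,Z).
\]
The subspace $\cS_0=\{w\in\cS:w_v=0,\ w_{v'}=0\}$ is invariant under $M_0$. For $w\in\cS_0$,
\begin{equation}\label{eq.splice}
M_2(w|_X)=(M_0w)|_X+(M_1-M_0)w .
\end{equation}
Indeed, both sides agree with $M_1w$ at $a$, $b$ and $v'$. At every other agent the left side vanishes, and $M_0$ and $M_1$ have the same row.

The last term of (\ref{eq.splice}) lies in $\cU$. Hence $\{w|_X:w\in\cS_0\}+\cU$ is invariant under $M_2$, and the output of $v$ vanishes on it. Apply Lemma \ref{l.onto} to $w|_X$ and the constant sequence with matrix $M_2$. This gives $Y(c(w)|_X)=0$, that is, $c_a+c_b=0$.

This holds for all pairs among the $n_i-3\ge3$ agents of $\cV_i\setminus\{v,v',t\}$. So on $\cS_0$ we have $c_a=0$ for every $a\in\cV_i\setminus\{t\}$. By (\ref{eq.out}), also $c[\cV_j]=0$ for all $j$. These $n_i-1+N$ functionals are independent on $\cS$, while $\cS_0$ has codimension at most $s_v+s_{v'}+2$ in $\cS$.
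\end{proof}

\section{Discussions}\label{sec.disc}
\subsection{Comparison with algorithms that use the graph history}
Push-sum methods such as Push-DIGing \cite{diging} divide by weights that never come to rest, so Definition \ref{d2} does not cover them. On a quadratic game with $y_c^*=Yc$, their remaining variables obey
\begin{equation}\label{eq.ps}
\begin{aligned}
w(k+1)&=M_{G(k)}w(k)+\Gamma(k)\xi(k),\\
\xi_v(k)&=\Theta_v(k)O_vw_v(k).
\end{aligned}
\end{equation}
Here $M_G$ has the structure described in Section \ref{sec.ana}, and $\Gamma$ does not alter $c$. Let $\Gamma(k)$ and $\Theta_v(k)$ depend in any way on $k$ and $G(0),\dots,G(k)$. Assume only that $\Gamma(k)$ and $\Theta_v(k)^{-1}$ are bounded along each $B$-connected sequence. The memory needed to generate them is not counted.

\begin{proposition}
Let $B\ge m+2n$. Suppose that (\ref{eq.ps}) gives $\xi_v(k)\to Yc$ for all $v$, all $w(0)$ and all $B$-connected sequences. Then $s_v\ge\beta_v-1$.
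\end{proposition}
\begin{proof}
Use Setting I and write $Ow=(O_vw_v)_v$. Redefine $\cS$ as the set of $w\in W$ with $Yc(w)=0$ and $OM_\sigma w=0$ for all $\sigma$.

Suppose that some $c\in\ker Y$ is not in $c(\cS)$. Apply the construction in Lemma \ref{l.onto} to a trajectory of (\ref{eq.ps}) with this $c$. It yields a test sequence with $\|OM_{\sigma_j}w(k_j)\|\ge\kappa>0$, where $k_j$ is the starting time of $\sigma_j$. Along this sequence $\xi\to0$, so $Ow\to0$ and $\Gamma\xi\to0$. Thus $w(k_j+|\sigma_j|)-M_{\sigma_j}w(k_j)\to0$, a contradiction. Hence $c(\cS)=\ker Y$.

The map $O$ vanishes on the invariant subspace built in Lemma \ref{l.cut}. The term $\Gamma\xi$ is therefore absent there, and the conclusion of that lemma holds. As in Theorem \ref{t.lower}, $w\in\cS$ and $w_v=0$ force $c[K]=0$ for the $\beta_v$ parts $K$. These functionals are independent on $\ker Y$, so $s_v+1\ge\beta_v$.
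\end{proof}

Some restriction on the use of time is unavoidable. With a common clock and flags, teammates can broadcast their gradients one after another through a single register. The lower bounds say nothing about such schedules, about restarts or diminishing leakage, or about laws that are not differentiable at rest. An estimate formed from the messages of the current step, as in \cite{ridgley}, can be stored in $N$ additional variables. For such algorithms the bounds drop by at most $N$ per agent.

\subsection{Consequences for distributed optimization}
For decisions in $\R^d$, take $c_v\in\R^d$ and $m=\sum_v(s_v+d)$. The proofs of Theorems \ref{t.lower} and \ref{t.upper} are unchanged, and the minimal order becomes $d(N+\beta_v-1)$.

Now let $N=1$ and let $\cH$ be 2-connected. The minimal order is $d(n-1)$, which is the memory needed to keep a separate copy of every other agent's gradient. Within Definitions \ref{d1} and \ref{d2}, the self-healing methods of \cite{kia,ridgley} thus have no extension to arbitrary switching with bounded order. Likewise, the $n$ extra scalars that row-stochastic methods use on a fixed graph \cite{xi} must be replaced by about $n$ vectors.

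For initialization-free methods, imbalance plays no part in this conclusion. Lemma \ref{l.cut} uses only the support of $D_G$, so Theorem \ref{t.lower} also holds when the two directions of every link switch together. In Theorem \ref{t.B1} one may restrict $\cA$ to the cyclic $G_\pi$, which for $N=1$ are balanced directed rings.

\section{Numerical examples}\label{sec.ex}
The example of \cite{zhou} has $N=3$ and coalitions of sizes $3$, $4$ and $3$. Make each of its links available in both directions. Every $\cH_i$ is then a cycle, so $\beta_v=n_i-1$. The orders are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
&$\cV_1$&$\cV_2$&$\cV_3$\\
\hline
Algorithm of \cite{zhou}, fixed graph&14&15&14\\
Its reduced form, fixed graph&12&12&12\\
Algorithm 1, non-anchors&4&5&4\\
Lower bound of Theorem \ref{t.lower}&4&5&4\\
Algorithm 2&4&4&4\\
\hline
\end{tabular}
\end{center}

Next take one coalition of $1000$ agents. If $\cH$ is a path and the anchor is an endpoint, Algorithm 1 has order at most $2$. Close the path into a ring, so that the network must survive the permanent loss of any one edge. By Corollary \ref{c.main}, every agent now needs $999$ variables, although it has only two neighbors. Algorithm 2 still has order $2$.

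\section{Conclusion}\label{sec.con}
For stationary NE seeking under switching topologies, $N+1$ variables per agent suffice when the agents can rely on their initialization and know their out-degrees. Giving up either one changes the minimal order to $N+\beta_v-1$, and giving up both costs no more. Three questions remain open: whether the extra variable at each anchor can be removed, what the sharp bound is for small $B$, and what replaces $\beta_v$ when some available links are one-way.

\appendix
\begin{lemma}\label{l.onto}
In both settings, (\ref{eq.lin}) holds for every $w\in\cR$ along every test sequence. Moreover, $c(\cS)=\R^n$.
\end{lemma}
\begin{proof}
The first claim is immediate for an initialization-free algorithm. Otherwise, consider the span of the $M_\sigma\iota_v$ with $|\sigma|\le j$. It increases with $j$, and is constant once two consecutive terms agree. So words of length at most $m$ span $\cR$. Such a word followed by a test sequence is $B$-connected, and the claim follows by linearity.

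The same dimension argument shows that words of length at most $m$ suffice in the definition of $\cS$. Fix $c\in\R^n$. The affine space $\cR_c=\{w\in\cR:c(w)=c\}$ is invariant and contains $\sum_vc_v\iota_v$. Its image under $w\mapsto(EM_\sigma w)_{|\sigma|\le m}$ is a finite-dimensional affine space, and hence closed.

Suppose that $\cR_c$ misses $\cS$. Then this image misses $0$. So there is $\kappa>0$ such that each $w\in\cR_c$ has a word $\sigma$ with $|\sigma|\le m$ and $\|EM_\sigma w\|\ge\kappa$. Start in $\cR_c$, apply a sweep, apply such a word for the current state, and repeat. This builds a test sequence along which the error is at least $\kappa$ infinitely often, contradicting the first claim.
\end{proof}

\begin{lemma}\label{l.restrict}
We have $w|_X\in\cR$ for all $w\in\cR$ in each of these cases:

(i) the algorithm is initialization-free;

(ii) in Setting I, each $D_G$ has its range in $W_X$ or in $W_{\cV\setminus X}$;

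(iii) in Setting II, the algorithm is receiver-based, $\cH$ is complete, and all $n_j\ge3$.
\end{lemma}
\begin{proof}
In case (i), $\cR=W$. Otherwise $\cR$ is the smallest invariant subspace containing all $\iota_v$.

In case (ii), let $\cR'=(\cR\cap W_X)\oplus(\cR\cap W_{\cV\setminus X})$. It contains all $\iota_v$. The matrix $A$ preserves both summands, and each $D_G$ maps $\cR$ into one of them. So $\cR'$ is invariant and equals $\cR$.

In case (iii), let $\cR'=\bigoplus_v(\cR\cap W_v)$. Given $G\in\cA$ and $v$, alter the complete digraph by giving $v$ its in-neighbor set from $G$. This set contains a teammate, so the new graph is in $\cA$. Its matrix differs from that of the complete digraph only in row $v$. Hence, for $w\in\cR$, the class of $(M_Gw)_v$ modulo $\cR\cap W_v$ does not depend on $G\in\cA$.

Now let $w\in\cR\cap W_u$ and $v\ne u$. In some graph of $\cA$, agent $v$ hears only a teammate other than $u$, and then the component at $v$ is zero. Thus $(M_Gw)_v\in\cR$ for all $G\in\cA$ and all $v\ne u$. Since $M_Gw\in\cR$, its component at $u$ is also in $\cR$. So $\cR'$ is invariant and equals $\cR$.
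\end{proof}

\begin{lemma}\label{l.cut}
In Setting I, let $T$ be a compatible tree and $X$ a component of $T-v$. If $w\in\cS$, $w_v=0$ and $w|_X\in\cR$, then $Y(c(w)|_X)=0$.
\end{lemma}
\begin{proof}
Let $\cS_0=\{w'\in\cS:w'_v=0\}$. It is invariant under $A$, because $A$ is block diagonal. Put
\[
\mathcal Z=\{w'|_X:w'\in\cS_0\}+\cU .
\]
Let $G$ be a link of $T$ and $w'\in\cS_0$. If both ends of $G$ are outside $X$, then $D_G(w'|_X)=0$. Otherwise both ends are in $X\cup\{v\}$, where $w'|_X$ agrees with $w'$. In that case $D_G(w'|_X)=D_Gw'\in\cU$ by (\ref{eq.DS}). Either way,
\[
M_G(w'|_X)\in(Aw')|_X+\cU\subseteq\mathcal Z .
\]
So $\mathcal Z$ is invariant under the links of $T$. By (\ref{eq.out}), the output of $v$ is zero on $\mathcal Z$.

Start at $w|_X$ and repeat a sweep of $T$ forever. The output of $v$ stays zero. By Lemma \ref{l.onto}, it converges to $Y(c(w)|_X)$.
\end{proof}

\begin{lemma}\label{l.block}
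For $v\in\cV_i$, there is a partition of $\cV_i\setminus\{v\}$ into $\beta_v$ nonempty sets with the following property. If $c[X]=0$ for every spanning tree $T_i$ of $\cH_i$ and every component $X$ of $T_i-v$, then $c[K]=0$ for every part $K$.
\end{lemma}
\begin{proof}
Let $b$ be a block containing $v$, and let $u\in b\setminus\{v\}$. Let $K_u$ be the component of $u$ after the edges of $b$ are deleted from $\cH_i$. Distinct vertices of $b$ lie in distinct components. Distinct blocks at $v$ lead to distinct components of $\cH_i-v$. So the $\beta_v$ sets $K_u$ are disjoint and avoid $v$. They cover $\cV_i\setminus\{v\}$, since a simple path from $v$ ends in $K_u$, where $u$ is its last vertex in the block of its first edge.

We use the theorem of Lempel, Even and Cederbaum \cite{lec}. For any edge $\{u_1,v\}$ of a 2-connected graph, the vertices can be ordered as $u_1,\dots,u_p=v$ so that each $u_j$ with $1<j<p$ has both an earlier and a later neighbor. Order $b$ in this way; for a bridge this is trivial.

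For $j<p$, let $X_j=K_{u_1}\cup\dots\cup K_{u_j}$. Both $X_j$ and $\cV_i\setminus X_j$ induce connected graphs. Join spanning trees of the two by the edge $\{u_1,v\}$. In the resulting tree $T_i$, the set $X_j$ is a component of $T_i-v$. Hence $c[X_j]=0$ for all $j<p$, and taking differences gives $c[K_{u_j}]=0$.
\end{proof}

The next lemma is the known description of the affine hull of the asymmetric traveling salesman polytope \cite{gp}. We include a proof.

\begin{lemma}\label{l.perm}
On a set of at least six elements, the matrix of any permutation without fixed points is an affine combination of matrices of cyclic permutations.
\end{lemma}
\begin{proof}
Let $\omega(a,b)$, $a\ne b$, be weights for which $\sum_a\omega(a,\pi(a))$ is the same for all cyclic $\pi$. It suffices to show that this sum is the same for all $\pi$ without fixed points.

Fix an element $o$, and put $\kappa(a,b)=\omega(a,o)+\omega(o,b)-\omega(a,b)$. Inserting $o$ into any arc of a cycle through the other elements gives a cyclic permutation. So $\kappa$ is constant on the arcs of such a cycle. Two disjoint arcs lie on a common cycle. Two arcs that meet are both disjoint from a third, since at least five elements are available. Thus $\kappa$ is constant.

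It follows that $\omega(a,b)=\omega'(a)+\omega''(b)$ for all $a\ne b$. Here $\omega'(o)=\kappa$ and $\omega''(o)=0$, while $\omega'(a)=\omega(a,o)$ and $\omega''(a)=\omega(o,a)-\kappa$ for $a\ne o$. The sum is therefore independent of $\pi$.
\end{proof}

\begin{lemma}\label{l.track}
Let $y=(\xi_{r_j}^j)_j$ and $\phi=(\phi_{r_j})_j$, and put $\Delta(k)=\|y(k+1)-y(k)\|+\delta(k)$. There are $C_1>0$ and $\lambda\in(0,1)$, depending only on $n,B,L$, such that both algorithms satisfy
\[
\|\xi_v(k)-y(k)\|\le C_1g(k),\quad\|\phi(k)-Q^{(k)}(y(k))\|\le C_1g(k),
\]
where $g(0)=e_0$ and $g(k+1)=\lambda g(k)+\Delta(k)$.
\end{lemma}
\begin{proof}
Consider the averaging in (\ref{eq.xi}) on $K=\cV$ with leader $r_j$, or that in (\ref{eq.eta}) on $K=b(u)$ with leader $u$. Every union of $B$ consecutive graphs is strongly connected on $K$. For a block, this holds because simple paths between its vertices stay inside it. Let $P(k)$ be the averaging matrix without the row and column of the leader.

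Hold the leader at $1$ and start the other agents at $0$. The set of agents with a positive value never shrinks, and grows every $B$ steps until it is $K$. After $t$ steps, all positive values are at least $n^{-t}$. So a product of $nB$ consecutive matrices $P(k)$ has row sums at most $1-n^{-nB}$.

In Algorithm 2, also let $P(k)$ denote the matrix of the shares kept and passed among the non-anchors of a coalition. Follow a unit of mass from any non-anchor. Its support grows every $B$ steps until it contains the anchor, so the same bound holds for column sums. In all cases, products of the $P(k)$ decay geometrically, uniformly in the starting time.

Call a sequence \emph{dominated} if its norm is at most
\[
C\Big(\lambda^ke_0+\sum_{t<k}\lambda^{k-1-t}\Delta(t)\Big)
\]
for some $C$ and $\lambda<1$ that depend only on $n,B,L$. Sums of dominated sequences are dominated. The convolution of two geometrically decaying sequences decays geometrically, which gives the following rule. Suppose that $\|e(0)\|\le Ce_0$, that $a$ is dominated, and that
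\begin{equation}\label{eq.rule}
\begin{aligned}
&\|e(k+1)-P(k)e(k)\|\\
&\qquad\le C\big(\Delta(k)+\|a(k)\|+\|a(k+1)\|\big).
\end{aligned}
\end{equation}
Then $e$ is dominated. Each error below starts at size at most $Ce_0$, by Assumption \ref{a2}.

The vector $e=(\xi_v^j-y_j)_{v\ne r_j}$ satisfies
\[
e(k+1)=P(k)e(k)-\mathbf 1\big(y_j(k+1)-y_j(k)\big).
\]
So $\xi_v-y$ is dominated, and so is
\[
\zeta_v(k)=q_{v,k}(\xi_v(k))-q_{v,k}(y(k)).
\]

For Algorithm 1, let $\mu_u(k)$ be the sum of $q_{t,k}(y(k))$ over $u$ and its descendants $t$. Then $|\mu_u(k+1)-\mu_u(k)|\le n(L+1)\Delta(k)$. By (\ref{eq.phi1}),
\[
\phi_u-\mu_u=\zeta_u+\sum_{t:\,\pa(t)=u}(\eta_u^t-\mu_t).
\]
By (\ref{eq.eta}), the vector $e=(\eta_v^u-\mu_u)_{v\in b(u)\setminus\{u\}}$ satisfies (\ref{eq.rule}) with $a=\phi_u-\mu_u$. Induction from the leaves of the tree $\pa$ shows that all these errors are dominated. At the anchor, $\mu_{r_i}(k)=Q_i^{(k)}(y(k))$.

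For Algorithm 2, (\ref{eq.phi2}) and (\ref{eq.p}) show that $e=(\phi_v)_{v\in\cV_i\setminus\{r_i\}}$ satisfies
\begin{align*}
&\big(e(k+1)-P(k)e(k)\big)_v\\
&\qquad=q_{v,k+1}(\xi_v(k+1))-q_{v,k}(\xi_v(k)).
\end{align*}
This gives (\ref{eq.rule}) with $a=\zeta$, so $e$ is dominated. Since (\ref{eq.p}) preserves $\sum_{v\in\cV_i}p_v=0$,
\[
\phi_{r_i}-Q_i^{(k)}(y)=\sum_{v\in\cV_i}\zeta_v-\sum_{v\in\cV_i\setminus\{r_i\}}\phi_v ,
\]
which is dominated. Taking the largest of the finitely many constants completes the proof.
\end{proof}

\end{document}
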